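# Sharp Thresholds for Hidden Convexity of Gaussian Quadratic Programs on a Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how likely a nonconvex quadratic program with Gaussian coefficients on the unit ball of $R^n$ is to be hidden convex as $n\to\infty$. The quadratic terms have a fixed weight $s\in(0,1)$ and the linear terms have weight $\sqrt{1-s^2}$. For a random objective with two-sided linear constraints of rank $\alpha n$, the existence of a convexifying homeomorphism has the sharp threshold $\alpha=(1-s^2)^3/(1+s^2)^2$. For $m$ random quadratic inequality constraints whose constant terms are not too large, equivalence to the convex double dual has the sharp threshold $m=2(1-s)^2n$. This second transition has a Gaussian profile, and below it the problem has only one local minimizer with high probability. With quadratic constraints, a convexifying homeomorphism also exists with high probability for $m$ up to a positive multiple of $n$. The best such multiple is not determined.

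**Key words:** Convexification, Hidden convex optimization, Phase transition, Random quadratic programming, Semidefinite relaxation

## 1. Introduction

This paper concerns the problem

$$\begin{aligned}\min\ &g_0(x)\\ \text{s.t. }&g_k(x)\le0,\quad k=1,\dots,m,\\ &g_k(x)=0,\quad k=m+1,\dots,m+p,\\ &x\in B=\{x\in R^n:\ |x|\le1\},\end{aligned}\tag{1}$$

where each $g_k$ is a polynomial of degree at most two. A *random quadratic* is a function

$$g_k(x)=\tfrac s2\,x^TA_kx+\tau\, b_k^Tx+\gamma c_k,\qquad 0<s<1,\quad \tau=\sqrt{1-s^2},\quad \gamma\ge0.\tag{2}$$

The matrix $A_k$ is symmetric, and its diagonal entries are $N(0,2/n)$. Its entries above the diagonal, the entries of $b_k$, and $c_k$ are $N(0,1/n)$. All these variables are independent, and $s,\gamma$ are fixed. About half of the eigenvalues of each $A_k$ are negative, so the functions are far from convex.

A nonconvex problem may still be equivalent to a convex one, and two forms of such hidden convexity are in use [24]. Li, Wu, Lee, Yang and Zhang [16] look for a change of variables that makes all the functions convex. Ben-Tal and Teboulle [6] show that certain quadratic problems are equivalent to the dual of their dual, which for (1) is Shor's semidefinite relaxation. The first form allows a global solution by local methods [11, 16], and the second by semidefinite programming.

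The last section of [16] asks what proportion of nonconvex problems are hidden convex. For a random quadratic problem with one variable and one constraint, it obtains a lower bound that tends to $3/4$ as the linear coefficients grow. Later results concern the semidefinite relaxation. Burer and Ye [7] proved exactness with high probability in a random model with a convex objective. Wang and Kılınç-Karzan [22] did so in Gaussian models with a fixed number of constraints. These are sufficient conditions, and they do not say where exactness is lost. For random convex programs, by contrast, sharp transitions are well understood [2, 23].

Our goal is to locate the transition for Gaussian problems on the ball. The coordinatewise transformations of [16] succeed with probability at most $(3/4)^n$ once there is one random constraint (Remark 3.1). We therefore allow every homeomorphism. For a random objective and two-sided linear constraints, hidden convexity is then lost when the rank of the constraints passes

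$$\frac{(1-s^2)^3}{(1+s^2)^2}\,n .$$

When all the functions are random quadratics, a convexifying homeomorphism exists with high probability up to a positive multiple of $n$ constraints. In the same model, under a bound on $\gamma$ that includes $\gamma\le s$, exactness of the double dual is lost at

$$\frac m2+p=(1-s)^2n .$$

We find the limiting probability throughout this transition and show that below it every local minimizer is global with high probability. To our knowledge these are the first sharp thresholds for either form of hidden convexity in such models.

The second threshold comes from an exact formula for the probability of a dual certificate. We derive it by the Kac–Rice method, which has been used to count critical points of random functions on spheres [5, 12] and, with multipliers, to study solution sets of random equations [14]. Algorithms for such equations are analyzed in [17]. A count of this kind usually gives only an expectation. Here there is at most one certificate, so the expectation is the probability.

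Section 2 constructs a transformation under a deterministic condition. Section 3 applies it to random problems. Section 4 treats the double dual and the local minimizers. Section 5 lists what remains open.

## 2. Linearizing Transformation

DEFINITION. Problem (1) is *hidden convex* if there is a homeomorphism $t$ from a compact convex set $Y\subset R^n$ onto $B$ such that $g_k\circ t$ is convex for $0\le k\le m$ and affine for $k>m$.

This property does not depend on the constant terms of the $g_k$.

The *relaxation* of (1) is obtained by replacing $xx^T$ by a matrix variable $X$ with $X\succeq xx^T$ and $\operatorname{tr}X\le1$. Each $g_k$ then becomes an affine function $\hat g_k(x,X)$.

DEFINITION. Problem (1) is *dual hidden convex* if it is feasible and has the same optimal value as its relaxation.

THEOREM 2.1. *Let $g:R^n\to R^k$ be a quadratic map with $1\le k<n$. Suppose that for all $\lambda\in R^k\setminus\{0\}$, $\theta\ge0$ and $x\in B$,*

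$$\nabla(\lambda^Tg)(x)+\theta x=0\quad\Longrightarrow\quad\nabla^2(\lambda^Tg)+\theta I\succ0.\tag{3}$$

*Then there is a homeomorphism $t$ from a compact convex set $Y\subset R^n$ onto $B$ such that $g\circ t$ is linear.*

*Proof.* The equation in (3) has no solution with $\theta=0$, since the conclusion would then hold for both $\lambda$ and $-\lambda$. Thus $g$ is a submersion on $B$, and $g(0)$ is interior to $K=\operatorname{conv}g(B)$.

Let $x^*$ be a critical point of $g|_{\partial B}$. It satisfies the equation in (3) for some $\lambda\neq0$ and $\theta>0$. The function

$$f(x)=\lambda^Tg(x)+\tfrac\theta2(|x|^2-1)$$

is strictly convex, is minimized at $x^*$, and is at most $\lambda^Tg$ on $B$. Hence $x^*$ is the only minimizer of $\lambda^Tg$ on $B$. In particular $g(x^*)\in\partial K$, and this value has no other preimage in $B$.

Conversely, let $z\in\partial K$ minimize a nonzero linear form $\lambda$ on $K$. A minimizer $x^*$ of $\lambda^Tg$ on $B$ satisfies the equation in (3) and lies on $\partial B$. It is therefore unique, and $z=g(x^*)$.

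Over $\operatorname{int}K$, the map $g|_B$ is proper, and both it and its restriction to $\partial B$ are submersions. By Ehresmann's theorem for manifolds with boundary [15], it is a fibre bundle. The bundle is trivial because $\operatorname{int}K$ is convex.

To identify the fibre, take coordinates $(z,y)\in R^k\times R^{n-k}$ near a critical point $x^*$, with $z=g(x)$. Since $f$ has a nondegenerate minimum at $x^*$, it is convex in these coordinates on a small convex neighborhood. So $|x|^2=1+2(f-\lambda^Tz)/\theta$ is convex in $y$ there. By compactness, the fibre over any $z\in\operatorname{int}K$ close to $g(x^*)$ lies in this neighborhood. It is thus a compact convex set of dimension $n-k$, and is homeomorphic to the closed unit ball $B^{n-k}$.

Let $\Psi:\operatorname{int}K\times B^{n-k}\to B\cap g^{-1}(\operatorname{int}K)$ be a trivialization. The function $\phi(z)=\operatorname{dist}(z,\partial K)$ is concave on $K$, so

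$$Y=\{(z,y):\ z\in K,\ |y|\le\phi(z)\}$$

is compact and convex. Put $t(z,y)=\Psi(z,y/\phi(z))$ for interior $z$. For $z\in\partial K$, let $t(z,0)$ be the unique preimage of $z$.

Then $t$ is a bijection and $g(t(z,y))=z$. It is continuous over $\partial K$, because preimages of points tending to $z\in\partial K$ can accumulate only at the preimage of $z$. Since $Y$ is compact, $t$ is a homeomorphism. □

*Remark 2.1.* Convexity of the image of a small ball is due to Polyak [19], and Dymarsky [9] studied the admissible radius for quadratic maps. The fibration argument is familiar from the theory of maps with only definite folds [20].

## 3. Random Problems with an Equivalent Convex Form

Constants $c,C>0$ may depend on fixed parameters but not on $n$, and $n$ is taken large. An event is *overwhelming* if its probability is at least $1-e^{-cn}$.

Let $W_d$ be the leading $d\times d$ block of a matrix distributed as $A_k$. Let $\mu$ be the semicircle law on $[-2,2]$. We use Gaussian concentration and the following standard facts [3, 8, 21], in which $\delta>0$ is fixed.

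(F1) $P(\|W_d\|>2\sqrt{d/n}+\delta)\le2e^{-n\delta^2/4}$.

(F2) The mean spectral distribution of $\sqrt{n/d}\,W_d$ tends to $\mu$ in the Wasserstein distance as $d\to\infty$. If $f$ is 1-Lipschitz, then $\operatorname{tr}f(W_d)$ is a $\sqrt2$-Lipschitz function of independent standard normal variables. Consequently $P(\lambda_{\min}(W_d)\ge-2\sqrt{d/n}+\delta)\le e^{-cn^2}$ whenever $2\sqrt{d/n}\ge\delta$.

(F3) If $b\sim N(0,I/n)$ has dimension at most $n$ and $\|Q\|\le C$, then $|b^TQb-\operatorname{tr}Q/n|\le\delta$ is overwhelming.

Write $A=A_0$, $b=b_0$ and $l=\tau/s$. Let $E=[I_d\ \ 0]$ be of size $d\times n$. For fixed $\varepsilon>0$ put

$$M=E(A+\theta I),\qquad Q=(MM^T+\varepsilon I)^{-1},\qquad q(\theta)=(Eb)^TQ\,Eb .$$

Since $M^TQM\preceq I$,

$$x\in B,\quad E\big((A+\theta I)x+lb\big)=0\quad\Longrightarrow\quad l^2q(\theta)=x^TM^TQMx\le1.\tag{4}$$

LEMMA 3.1. *Let $d/n\to1-\alpha$ with $0\le\alpha<1$. Let $R(\theta,\varepsilon)$ be the positive root of*

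$$\alpha R+\frac{\theta^2}4\Big(1-\frac1{(1+2R)^2}\Big)+\varepsilon R(1+R)=1-\alpha.\tag{5}$$

*For every $\delta>0$, the event $\sup_{|\theta|\le3}|q(\theta)-R(\theta,\varepsilon)|\le\delta$ is overwhelming.*

*Proof.* The maps $M\mapsto Q$ and $M\mapsto QM$ are bounded in operator norm. They are Lipschitz in both the operator and Frobenius norms, with constants depending only on $\varepsilon$. Hence

$$R_n=\operatorname{tr}Q/n,\qquad T_n=\operatorname{tr}(QME^T)/n$$

are $C/n$-Lipschitz functions of standard normal variables. Fix $\theta$, and let $(R,T)$ be a limit point of their means.

Put $W=EA$. Its entries satisfy $n\,\mathbb E W_{ia}W_{jb}=\delta_{ij}\delta_{ab}+E_{ib}E_{ja}$. For fixed matrices $U,V$ of bounded norm and suitable sizes, this gives

$$\mathbb E\operatorname{tr}(UWVW^T)=\frac{\operatorname{tr}U\operatorname{tr}V}n+O(1),\qquad \mathbb E\operatorname{tr}(UW^TVW^T)=\frac{\operatorname{tr}(UE^T)\operatorname{tr}(VE^T)}n+O(1).$$

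The derivatives of $QE$ and $QM$ in a direction $\dot M$ are, respectively,

$$-Q\dot MM^TQE-QM\dot M^TQE,\qquad Q\dot M(I-M^TQM)-QM\dot M^TQM .$$

Gaussian integration by parts therefore yields

$$\tfrac1n\mathbb E\operatorname{tr}(QEW^T)\to-2RT,\qquad \tfrac1n\mathbb E\operatorname{tr}(QMW^T)\to R(\alpha+\varepsilon R)-T^2 .$$

Since $M=\theta E+W$ and $QMM^T=I-\varepsilon Q$, we obtain

$$T=\theta R-2RT,\qquad 1-\alpha-\varepsilon R=\theta T+R(\alpha+\varepsilon R)-T^2 .$$

Eliminating $T$ gives (5), whose left side is strictly increasing in $R\ge0$. Concentration and (F3) prove the claim for a fixed $\theta$. When $|b|\le2$, the function $q$ has a bounded Lipschitz constant, so a finite grid of values of $\theta$ completes the proof. □

We first take the constraints to be linear:

$$\min\ g_0(x)\quad\text{s.t.}\quad u^-\le Vx\le u^+,\quad x\in B.\tag{6}$$

Here $g_0$ is a random quadratic, $V$ is any deterministic matrix of rank $r$, and the bounds are finite. Each row of $V$ gives two inequalities in (1).

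THEOREM 3.1. *Let $r/n\to\alpha\in(0,1)$ and put $\alpha_c=(1-s^2)^3/(1+s^2)^2$. If $\alpha<\alpha_c$, then (6) is hidden convex with overwhelming probability. If $\alpha>\alpha_c$, then with overwhelming probability it is not hidden convex.*

*Proof.* By rotation invariance, we may assume that the rows of $V$ span the last $r$ coordinates. Put $d=n-r$. For $\theta=2$ and $\varepsilon=0$, equation (5) reads $\alpha(1+R)(1+2R)^2=1$. Thus $l^2R(2,0)-1$ has the sign of $\alpha_c-\alpha$.

Let $\alpha<\alpha_c$. The root $R$ decreases with $|\theta|$. For small $\varepsilon$ and $\delta$, Lemma 3.1 and (F1) show that, with overwhelming probability,

$$\|A\|\le2+\delta\qquad\text{and}\qquad l^2q(\theta)>1\ \text{ for all }|\theta|\le2+\delta .$$

We verify (3) for $g=(g_0,x_{d+1},\dots,x_n)$. If the multiplier of $g_0$ is zero, the equation forces $\theta>0$, and the conclusion holds. Otherwise scale that multiplier to $\pm1$. The equation gives $E((A\pm\frac\theta sI)x+lb)=0$, so $\theta>s\|A\|$ by (4). Hence Theorem 2.1 applies.

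Let $\alpha>\alpha_c$ and put $\theta_1=-\lambda_{\min}(A)$. This eigenvalue is almost surely simple. With overwhelming probability, $\theta_1$ is close to 2 and $\|EAE^T\|\le2\sqrt{1-\alpha}+\delta$. At $\theta=\theta_1$ we then have $MM^T\succeq(\theta_1I+EAE^T)^2\succeq cI$. For small $\varepsilon$, the least-norm solution of $Mx=-lEb$ therefore satisfies, with overwhelming probability,

$$|x|^2=l^2(Eb)^T(MM^T)^{-1}Eb\le l^2q(\theta_1)+C\varepsilon<1 .$$

Choose a linear form $\ell$ in the last $r$ coordinates such that $\nabla(g_0+\ell)(x)+s\theta_1x=0$. The convex function

$$g_0(y)+\ell(y)+\tfrac{s\theta_1}2(|y|^2-1)$$

is minimized exactly on a line through $x$. On $B$ it is at most $g_0+\ell$, with equality only on the sphere. So $g_0+\ell$ has exactly two minimizers on $B$.

If (6) were hidden convex, $\ell\circ t$ would be affine and $(g_0+\ell)\circ t$ would be convex. The set of minimizers would then be connected, a contradiction. □

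THEOREM 3.2. *For every $s\in(0,1)$ there is $\alpha_0(s)>0$ with the following property. If all the $g_k$ are random quadratics and $m+p\le\alpha_0(s)n$, then (1) is hidden convex with overwhelming probability. All the functions $g_k\circ t$ can be made linear.*

*Proof.* For a unit vector $\nu\in R^{m+p+1}$ put $A(\nu)=\sum\nu_kA_k$ and $b(\nu)=\sum\nu_kb_k$. This pair has the law of $(A,b)$. Let $q_\nu$ be the corresponding function $q$, with $d=n$.

For $\alpha=\varepsilon=0$ and $\theta=2$, the left side of (5) is less than 1 for every $R\geq0$. We can therefore fix $\varepsilon>0$ and $\delta\in(0,1)$ such that $l^2R(\theta,\varepsilon)\ge4$ for $|\theta|\le2+\delta$. For each $\nu$, the inequalities

$$\|A(\nu)\|\le2+\delta/2,\qquad |b(\nu)|\le2,\qquad \min_{|\theta|\le2+\delta}l^2q_\nu(\theta)\ge3\tag{7}$$

hold with probability at least $1-e^{-cn}$, where $c$ depends only on $s$.

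Suppose (7) holds on an $\eta$-net of the unit sphere. By linearity, the first two bounds hold on the whole sphere after division by $1-\eta$. Then $q_\nu(\theta)$ is Lipschitz in $\nu$ with a constant depending only on $\varepsilon$. For a small $\eta=\eta(s)$, we obtain $\|A(\nu)\|\le2+\delta$ and $l^2q_\nu(\theta)\ge2$ for all unit $\nu$ and all $|\theta|\le2+\delta$. By (4), condition (3) holds.

The net needs at most $(3/\eta)^{m+p+1}$ points. Choose $\alpha_0<1$ with $\alpha_0\log(3/\eta)<c/2$, take a union bound, and apply Theorem 2.1. □

*Remark 3.1.* The transformations in [16] have the form $x_i=t_i(y_i)$ with $t_i\in C^2$ and $t_i'\ne0$. If they convexify two random quadratics $g_0,g_1$ near $x=0$, then each $\varphi_i=t_i''/(t_i')^2$ satisfies

$$s(A_k)_{ii}+\tau\varphi_i(b_k)_i\ge0,\qquad k=0,1 .$$

With probability $1/2$, the numbers $(b_0)_i$ and $(b_1)_i$ have opposite signs. The two inequalities are then incompatible with probability $1/2$. These events are independent for different $i$, so such a transformation exists with probability at most $(3/4)^n$.

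## 4. The Dual Hidden Convex Quadratic Problem

In this section all the $g_k$ are random quadratics. Put

$$\alpha_n=\frac{m/2+p}n,\qquad \xi=\gamma^2+\tau^2+\frac{s^2}2 .$$

The variance of $g_k(x)$ on the unit sphere is $\xi/n$. We assume that

$$\alpha_n\to\alpha\in[0,\infty)\qquad\text{and}\qquad(1-s)^2\xi<1.\tag{8}$$

The second condition holds whenever $\gamma\le s$.

Write $L=g_0+\sum_{k\ge1}\lambda_kg_k$. We recall from [18] that $x\in B$ minimizes a quadratic $L$ on $B$ if and only if some $\theta\ge0$ satisfies

$$\nabla L(x)+\theta x=0,\qquad H:=\nabla^2L+\theta I\succeq0,\qquad\theta(1-|x|^2)=0.\tag{9}$$

In that case, for all $(y,X)$ with $X\succeq yy^T$ and $\operatorname{tr}X\le1$,

$$\hat L(y,X)\ge L(x)+\tfrac12\big\langle H,\ X-yy^T+(y-x)(y-x)^T\big\rangle.\tag{10}$$

DEFINITION. A *certificate* is a triple $(x,\lambda,\theta)$ satisfying (9) in which $x$ is feasible, $|x|=1$, $\theta\ge0$, and $\lambda_k\ge0$, $\lambda_kg_k(x)=0$ for $1\le k\le m$.

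By (10), a problem with a certificate is dual hidden convex. If $H\succ0$, then $(x,xx^T)$ is the only optimal solution of the relaxation.

LEMMA 4.1. *With overwhelming probability, $\sup_{|\nu|=1}\|A(\nu)\|\le C$, and (1) is dual hidden convex only if it has a certificate.*

*Proof.* The norm bound follows from (F1) on a $1/2$-net, which has $e^{O(n)}$ points. By (F2), with overwhelming probability $\lambda_{\min}(A(\nu))<-1$ on a $1/(2C)$-net. Then no $A(\nu)$ with $\nu\ne0$ is positive semidefinite.

Let $Z$ be the convex set of right-hand sides for which the relaxation is feasible. We claim that $0\notin\partial Z$. If $\gamma>0$, this holds almost surely, since the constants $\gamma c_k$ translate $Z$ and $\partial Z$ has measure zero. If $\gamma=0$, a supporting functional at 0 would give $\nu\neq0$ with $\sum\nu_kg_k\ge0$ on $B$. This function vanishes at the origin, so $A(\nu)\succeq0$, which has been excluded.

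Suppose that (1) is dual hidden convex. Then $0\in\operatorname{int}Z$, and the convex value function of the relaxation has a subgradient $-\lambda$ at 0. We have $\lambda_k\ge0$ for $k\le m$, and an optimal point $x$ of (1) satisfies

$$L(x)\le g_0(x)\le\min_BL .$$

This gives complementarity and (9). Finally $\theta>0$, because $\nabla^2L$ is not positive semidefinite, and so $|x|=1$. □

We now introduce the quantities in the exact formula. For $0\le j<n$ put

$$d=n-1-j,\qquad\beta=\frac dn,\qquad\kappa=|S^{n-1}|\Big(\frac n{2\pi}\Big)^{(n-1+j)/2}\frac{(n-1)!}{d!\,n^j}.$$

For $0\le w<1/\xi$, let $\mathbb E_w$ denote expectation over three independent objects. The first is $W=W_{n-1}$, with leading block $W_d$. The second is $\omega\sim N(0,I_{n-1}/n)$. The third is a centered normal pair $(\theta,\psi)$ with

$$n\operatorname{Var}\theta=1+s^2-w,\qquad n\operatorname{Cov}(\theta,\psi)=\tau^2(1-w),\qquad n\operatorname{Var}\psi=\tau^2-\tau^4w.\tag{11}$$

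Put $D=\det(\theta I+sW_d)$, and define events $\mathcal C\subset\mathcal M$ by

$$\mathcal M=\{\theta\ge0,\ \theta I+sW_d\succeq0\},\qquad \mathcal C=\left\{\theta\ge0,\ \begin{pmatrix}\theta I+sW&s\tau\omega\\ s\tau\omega^T&\psi\end{pmatrix}\succeq0\right\}.$$

For an event $\mathcal E$, which may depend on $w$, set

$$N_j(\mathcal E)=\kappa\int_{z\in R^j,\ |z|^2<1/\xi}\mathbb E_{|z|^2}\big[\,|D|\,;\mathcal E\,\big]\,dz .$$

For $j=0$ the integral is evaluation at $w=0$. For $j\ge n$ put $N_j=0$. Let $J$ be $p$ plus a binomial variable with parameters $m$ and $1/2$.

THEOREM 4.1. *For $n\ge2$, the probability that (1) has a certificate is exactly $\mathbb E N_J(\mathcal C)$. Almost surely there is at most one certificate, and it has $H\succ0$. The expected number of local minimizers on the unit sphere that belong to no certificate is at most $\mathbb E N_J(\mathcal M\setminus\mathcal C)$.*

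*Proof.* We use the Kac–Rice formula in the following form [4, Ch. 6]. Let $F$ be a smooth field that depends linearly on finitely many normal coefficients and has a nondegenerate distribution at every point. Then zero is almost surely a regular value. If the numbers of equations and unknowns agree, the expected number of zeros satisfying a Borel condition is

$$\int p_{F(u)}(0)\ \mathbb E\big[\,|\det F'(u)|\,;\text{ condition}\ \big|\ F(u)=0\big]\,du ,$$

where $p_{F(u)}$ is the density of $F(u)$.

In particular, the active constraints almost surely have independent spherical gradients at every point of the sphere, and there are fewer than $n$ of them. Fix a set $S$ of $j$ constraints containing all the equalities, and let $\lambda$ be supported on $S$. Apply the formula on $S^{n-1}\times R^j$ to

$$F(x,\lambda)=\big(\text{spherical gradient of }L\text{ at }x,\ (g_k(x))_{k\in S}\big).$$

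By rotation invariance take $x=e_n$, and write

$$A_k=\begin{pmatrix}W^k&y_k\\y_k^T&a_k\end{pmatrix},\qquad b_k=\begin{pmatrix}\bar b_k\\b_{kn}\end{pmatrix},\qquad G_k=sy_k+\tau\bar b_k,\qquad\omega_k=\tau y_k-s\bar b_k .$$

Here $G_k$ is the spherical gradient of $g_k$, and $y_k=sG_k+\tau\omega_k$. The objects $W^k$, $G_k$, $\omega_k$ and $(a_k,b_{kn},c_k)$ are independent. With $\Lambda_0=1+|\lambda|^2$, the density of $F$ at zero is

$$(n/2\pi)^{(n-1+j)/2}\,\Lambda_0^{-(n-1)/2}\,\xi^{-j/2}.$$

Let $\nu=(1,\lambda)/\sqrt{\Lambda_0}=(\nu_0,\nu')$, and define

$$W=\sum\nu_kW^k,\quad\omega=\sum\nu_k\omega_k,\quad\theta=-\sum\nu_k(sa_k+\tau b_{kn}),\quad\psi=-\tau\sum\nu_kb_{kn}.$$

When $F=0$, the multiplier of the ball is $\sqrt{\Lambda_0}\,\theta$, and $H/\sqrt{\Lambda_0}$ is the matrix in $\mathcal C$. The covariances of $g_k(x)$ with $sa_k+\tau b_{kn}$ and with $\tau b_{kn}$ are $1/n$ and $\tau^2/n$. Conditioning on $g_k(x)=0$ for $k\in S$ therefore gives (11) with $w=|\nu'|^2/\xi$.

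Let $G$ have columns $G_k$, $k\in S$. The derivative $F'$ is a bordered Hessian, so

$$|\det F'|=\det(G^TG)\,\Lambda_0^{d/2}\,\big|\det(\theta I+sW)|_{\ker G^T}\big| .$$

Given $F=0$, the rows of $G$ are independent with law $N(0,(I-\nu'\nu'^T)/n)$. Hence

$$\mathbb E\det(G^TG)=\frac{(n-1)!}{d!\,n^j\Lambda_0}.$$

The matrix $G$ is independent of $(W,\omega,\theta,\psi)$. We may therefore rotate $\ker G^T$ to the first $d$ coordinates.

The powers of $\Lambda_0$ combine to $\Lambda_0^{-(j+2)/2}d\lambda=d\nu'$, and we substitute $z=\nu'/\sqrt\xi$. Each inequality in $S$ contributes a factor $1/2$ for the sign of its multiplier. Each inequality outside $S$ contributes $1/2$ for the event $g_k(x)<0$. Thus the expected number of certificates with active set $S$ is $2^{-m}N_j(\mathcal C)$. Summing over $S$ gives $\mathbb EN_J(\mathcal C)$.

The same formula assigns expectation zero to certificates with singular $H$. If $H\succ0$, then $x$ is the unique optimal point, and independence of the active gradients determines the multipliers. So the number of certificates is almost surely 0 or 1.

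Finally, a local minimizer on the sphere satisfies the first- and second-order necessary conditions. These give a zero of $F$ with the required signs at which $\mathcal M$ holds. □

Put $U_\beta(\theta)=\beta\int\log|\theta+s\sqrt\beta\,x|\,d\mu(x)$, with $U_0=0$. For $\beta>0$ this function is even and $C^1$. Its second derivative is $1/(2s^2)$ for $|\theta|<2s\sqrt\beta$ and is negative outside. Moreover,

$$U_\beta(\theta)=\beta\log y+\frac{s^2\beta^2}{2y^2},\quad U_\beta'(\theta)=\frac\beta y\qquad\text{for }\theta=y+\frac{s^2\beta}y,\ \ y\ge s\sqrt\beta.\tag{12}$$

LEMMA 4.2. *Let the expectation be over $W$ only. Uniformly in $d$ and $\theta$,*

$$(\mathbb ED^2)^{1/2}\le e^{nU_\beta(\theta)+o(n)}.$$

*For fixed $\delta>0$ and $\theta\ge2s\sqrt\beta+\delta$, we also have $(\mathbb ED^2)^{1/2}\le C\,\mathbb ED$.*

*Proof.* Let $f(x)=\log\max(|x|,\delta/2)$ and $X=\operatorname{tr}f(\theta I+sW_d)$. Then $|D|\le e^X$, and concentration gives $\mathbb Ee^{2X}\le Ce^{2\mathbb EX}$. By (F2), uniformly,

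$$\frac{\mathbb EX}n=\beta\int f(\theta+s\sqrt\beta\,x)\,d\mu(x)+o(1)\le U_\beta(\theta)+\frac\delta{\pi s}+o(1).$$

Letting $\delta\to0$ proves the first claim. Under the second hypothesis, (F1) shows that $D=e^X$ with overwhelming probability. The Cauchy–Schwarz inequality then gives $\mathbb ED\ge\frac12e^{\mathbb EX}$. □

For $w<1$, we realize (11) as

$$\theta=\rho+s\zeta,\qquad\psi=\tau^2\rho+s\tau\zeta',$$

where $\rho\sim N(0,(1-w)/n)$ and $\zeta,\zeta'\sim N(0,1/n)$ are independent. Put

$$\beta_*=1-(1-s)^2 ,$$

so that $\beta_*>s$ and $\beta_*+s^2=2s$. For a sufficiently small fixed $\eta>0$ and $\beta\ge\beta_*-\eta$, define

$$\mathcal G=\{|w-(1-\beta)|\le\eta,\ \ |\rho-\beta|\le\eta,\ \ |\theta-\beta-s^2|\le2\eta\}.$$

On $\mathcal G$ we have $w<\min(1,1/\xi)$ by (8). We also have $\rho>s+\eta$ and $\theta\ge2s\sqrt\beta+\eta$.

LEMMA 4.3. *The following bounds hold uniformly in $j$, for fixed $\delta>0$.*

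(i) $N_j(\mathcal M)\le e^{ns^2/2+o(n)}$. *If $\beta\ge s^2$, then $N_j(\mathcal M)\le e^{o(n)}$.*

(ii) *If $\beta\le\beta_*-\delta$, then $N_j(\mathcal C)\le e^{-cn}$.*

(iii) *If $\beta\ge\beta_*-\eta$, then $N_j(\mathcal M\setminus\mathcal G)\le e^{-cn}$.*

*Proof.* Let $v=1+s^2-w\ge1+s^2-1/\xi>0$. Since $\theta^2/(2v)\ge\theta-v/2$, the density of $\theta$ is at most $C\sqrt n\,e^{n(v/2-\theta)}$. Stirling's formula gives

$$\kappa(2\pi/n)^{j/2}=n^{O(1)}e^{-n/2}n^d/d! .$$

Let $\Gamma$ be the law $N(0,I_j/n)$. By Lemma 4.2 and the Cauchy–Schwarz inequality, every $\mathcal E\subset\mathcal M$ satisfies

$$N_j(\mathcal E)\le e^{o(n)}\int_{|z|^2<1/\xi}\int_0^\infty e^{nh_\beta(\theta)}P(\mathcal E\mid w,\theta)^{1/2}\,d\theta\,\Gamma(dz),\tag{13}$$

where $w=|z|^2$ and

$$h_\beta(\theta)=\beta-\beta\log\beta+\frac{s^2}2-\theta+U_\beta(\theta).$$

This function is jointly continuous and is at most $C-\theta/2$.

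By (F2), $\mathcal M$ has conditional probability at most $e^{-cn^2}$ when $\theta$ is a fixed distance below $2s\sqrt\beta$. The same holds for $\mathcal C$ below $2s$. By continuity, it suffices to bound $h_\beta$ on $\theta\ge2s\sqrt\beta$ for $\mathcal M$, and on $\theta\ge2s$ for $\mathcal C$.

For $\beta=0$ we have $h_0=s^2/2-\theta$. For $\beta>0$, take $y$ from (12) and put $u=y/\beta$. The inequality $u-1-\log u\ge(u-1)^2/(2\max(1,u))$ gives

$$h_\beta=-\beta(u-1-\log u)+\frac{s^2}2\Big(1-\frac1u\Big)^2\le-\frac12\Big(1-\frac1u\Big)^2\Big(\min\Big(y,\frac{y^2}\beta\Big)-s^2\Big).\tag{14}$$

If $\beta\ge s^2$, then $h_\beta\le0$. By strict concavity, its only zero is $\theta=\beta+s^2$. If $\beta<s^2$, then $u>1$ and $h_\beta\le s^2/2$. This proves (i).

In (ii), $\theta\ge2s$ gives $y\ge s$, so the last bracket in (14) is positive. Also $u\ne1$, because $\beta+s^2<2s$. Thus $h_\beta<0$, and the bound is uniform by compactness.

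For (iii), fix a small $\eta'>0$. The part of (13) with $|\theta-\beta-s^2|>\eta'$ is exponentially small by the properties of $h_\beta$. So is the part with $|w-(1-\beta)|>\eta'$, by concentration under $\Gamma$. In the remaining region, $\rho$ is conditionally normal with variance at most $1/n$ and mean

$$\frac{\theta(1-w)}{1+s^2-w}=\beta+O(\eta').$$

For small enough $\eta'$, the event $|\rho-\beta|>\eta$ has exponentially small conditional probability. □

To obtain the probability itself, we need the mass of $\mathcal G$ without the factor $e^{o(n)}$. For events $\mathcal E$ determined by $(w,\rho,\theta)$, define

$$\Lambda(\mathcal E)=\kappa\int\mathbb E_{|z|^2}[D;\mathcal E\cap\mathcal G]\,dz .$$

By Lemma 4.2 this is a positive measure, and every event $\mathcal F$ satisfies

$$N_j(\mathcal G\cap\mathcal F)\le C\int P(\mathcal F\mid w,\rho,\theta)^{1/2}\,d\Lambda.\tag{15}$$

LEMMA 4.4. *Uniformly for $\beta\ge\beta_*-\eta$, we have $\Lambda(\mathcal G)=1+O(e^{-cn})$. If $\beta\to\beta_*$, the distribution of $\sqrt n(\theta-\beta-s^2)$ under $\Lambda$ tends to $N(0,\sigma_0^2)$, where*

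$$\sigma_0^2=2s(1-s)(1-s+s^2).$$

*Proof.* We have

$$\mathbb E_w[\rho^d;\rho>0]=\frac{\Gamma(\frac{d+1}2)}{2\sqrt\pi}\Big(\frac{2(1-w)}n\Big)^{d/2},\qquad\int_{|z|<1}(1-|z|^2)^{d/2}dz=\frac{\pi^{j/2}\Gamma(\frac d2+1)}{\Gamma(\frac{n+1}2)},$$

where $\Gamma$ now denotes the gamma function. The duplication formula gives

$$\kappa\int_{|z|<1}\mathbb E_{|z|^2}[\rho^d;\rho>0]\,dz=1 .$$

Weighting by $\kappa\rho^d1_{\{\rho>0\}}$ thus defines a probability law $P^*$. Under it, $1-w$ is Beta$(d/2+1,j/2)$, with $w=0$ when $j=0$. The variable $n\rho^2/(1-w)$ is an independent $\chi^2_{d+1}$. The variables $\zeta,\zeta',W,\omega$ keep their laws.

It follows that $w$ and $\rho$ lie in the ranges required by $\mathcal G$ with overwhelming $P^*$-probability. On those ranges $\sqrt n(\rho-\beta)$ has bounded exponential moments. It is asymptotically centered normal with variance $\beta(2-\beta)/2$. Also $\Lambda(\mathcal E)=\mathbb E^*[D/\rho^d;\mathcal E\cap\mathcal G]$.

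The entries of $\zeta I+W_d$ have covariance $(\delta_{ab}\delta_{ef}+\delta_{ae}\delta_{bf}+\delta_{af}\delta_{be})/n$, which is symmetric in all four indices. By Wick's formula, every nonempty principal minor has mean zero (cf. [1]). Therefore $\mathbb E\det(aI+s\zeta I+sW_d)=a^d$ for all real $a$. Shifting the mean of $\zeta$ gives, for real $u$,

$$\mathbb E^*\Big[\frac D{\rho^d}e^{u\sqrt n\,\theta}\ \Big|\ w,\rho\Big]=e^{u\sqrt n\rho+u^2s^2/2}\Big(1+\frac{us^2}{\sqrt n\,\rho}\Big)^d.\tag{16}$$

We must check that restricting $\theta$ to its range in $\mathcal G$ changes little. Let $\rho$ be in its range and put $\theta^*=\rho+s^2\beta/\rho$. The function

$$-\frac{(\theta-\rho)^2}{2s^2}+U_\beta(\theta)-\beta\log\rho$$

is $C^1$, and its second derivative is at most $-1/(2s^2)$ wherever it exists. By (12), it vanishes together with its derivative at $\theta^*$. It is therefore at most $-(\theta-\theta^*)^2/(4s^2)$.

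Since $\theta^*-\beta-s^2=(\rho-\beta)(1-s^2/\rho)$, every excluded $\theta$ has $|\theta-\theta^*|>\eta$. By Lemma 4.2, these values contribute $O(e^{-cn})$ to (16) for fixed $u$. Taking $u=0$ proves the first claim.

After multiplication by $e^{-u\sqrt n(\beta+s^2)}$, the right side of (16) is

$$\exp\Big(u\sqrt n(\rho-\beta)\Big(1-\frac{s^2}\rho\Big)+\frac{u^2}2\Big(s^2-\frac{s^4\beta}{\rho^2}\Big)+o(1)\Big).$$

Averaging over $(w,\rho)$, we find that the Laplace transforms converge to that of a centered normal law with variance

$$\Big(1-\frac{s^2}{\beta_*}\Big)^2\frac{\beta_*(2-\beta_*)}2+s^2-\frac{s^4}{\beta_*}=\sigma_0^2.\qquad\square$$

Let $\Phi$ be the standard normal distribution function.

THEOREM 4.2. *Let all the $g_k$ be random quadratics and assume (8). Let $P_n$ be the probability that (1) is dual hidden convex.*

(i) *If $\alpha<(1-s)^2$, then $P_n\ge1-e^{-cn}$. With overwhelming probability the relaxation has a unique optimal solution, and it has the form $(x,xx^T)$.*

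(ii) *If $\alpha>(1-s)^2$, then $P_n\le e^{-cn}$.*

(iii) *In all cases,*

$$P_n=\Phi\left(\frac{\sqrt n\,\big((1-s)^2-\alpha_n\big)}{\sqrt{2s(1-s)(1-s+s^2)+m/(4n)}}\right)+o(1).$$

*Proof.* By Lemma 4.1 and Theorem 4.1, $P_n=\mathbb EN_J(\mathcal C)+O(e^{-cn})$. Theorem 4.1 with $m=0$ and $p=j$ shows that $0\le N_j(\mathcal C)\le1$. The ratio $J/n$ is within any fixed distance of $\alpha$ with overwhelming probability. So (ii) follows from Lemma 4.3(ii).

By the Schur complement, $\mathcal C$ holds on $\mathcal G$ provided that

$$\theta I+sW\succ0\qquad\text{and}\qquad\rho+\frac s\tau\zeta'>s^2\omega^T(\theta I+sW)^{-1}\omega.\tag{17}$$

Recall that $\rho>s+\eta$ on $\mathcal G$. For $\theta\ge2s$ we also have

$$s^2\int\frac{d\mu(x)}{\theta+sx}\le s\int\frac{d\mu(x)}{2+x}=s.\tag{18}$$

For (i), let $\beta\ge\beta_*+\delta$ and take $\eta<\delta/4$. Then $\theta\ge2s+\delta/2$ on $\mathcal G$. By (F1)–(F3) and (18), the event (17) is overwhelming, uniformly in $(w,\rho,\theta)\in\mathcal G$. By (15),

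$$N_j(\mathcal G\setminus\mathcal C)\le e^{-cn}.\tag{19}$$

Hence $N_j(\mathcal C)\ge\Lambda(\mathcal G)-e^{-cn}$. Lemma 4.4 gives the probability bound, and uniqueness follows from $H\succ0$.

For (iii), only the case $\alpha=(1-s)^2$ remains. Consider any sequence of $j$ with $\beta\to\beta_*$. We use eigenvalue rigidity [10]: for each $\varepsilon>0$, with probability tending to one, the $i$th smallest eigenvalue of $W$ is within $n^{-2/3+\varepsilon}$ of the $i/(n-1)$ quantile of $\mu$, for all $i$. Take $\varepsilon<1/15$.

On this event, $\mathcal C$ fails if $\theta\le2s-n^{-3/5}$. If $\theta\ge2s+n^{-3/5}$, then $\theta I+sW\succeq\frac12n^{-3/5}I$. Comparison with the quantiles and (18) gives

$$\frac{s^2}n\operatorname{tr}(\theta I+sW)^{-1}\le s+o(1).$$

Given $W$, the quadratic form in (17) then has variance $O(n^{-2/5})$. So (17) holds with probability tending to one, uniformly on this part of $\mathcal G$.

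By Lemma 4.4, the strip $|\theta-2s|<n^{-3/5}$ has $\Lambda$-measure $o(1)$. Lemma 4.3(iii) and (15) now give

$$N_j(\mathcal C)=\Lambda(\theta>2s)+o(1)=\Phi\Big(\frac{\sqrt n\,((1-s)^2-j/n)}{\sigma_0}\Big)+o(1).$$

Finally, $\sqrt n(J/n-\alpha_n)$ is asymptotically centered normal with variance $m/(4n)$, possibly degenerate. Averaging over $J$ proves (iii). □

An exact relaxation does not in general exclude nonglobal local minimizers. In the present model they are absent throughout the region below the threshold.

THEOREM 4.3. *Under the assumptions of Theorem 4.2(i), problem (1) has exactly one local minimizer with overwhelming probability.*

*Proof.* Since $m\le2\alpha_nn$ and $\alpha<(1-s)^2$, Hoeffding's inequality gives

$$P\big(J\ge(1-s^2)n-1\big)\le e^{-4s^2n}.\tag{20}$$

*Points on the sphere.* We bound $\mathbb EN_J(\mathcal M\setminus\mathcal C)$, with $\delta>0$ small. The terms with $\beta\ge\beta_*+\delta$ are exponentially small by Lemma 4.3(iii) and (19). The range $s^2\le\beta<\beta_*+\delta$ has exponentially small probability, and there $N_j(\mathcal M)\le e^{o(n)}$. The range $\beta<s^2$ contributes at most $e^{ns^2/2-4s^2n+o(n)}$. So, with overwhelming probability, the only local minimizer on the sphere is that of the certificate.

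*Points near the origin.* An interior local minimizer satisfies the Fritz John equation

$$sA(\nu)x+\tau b(\nu)=0$$

for a unit vector $\nu$ with $\nu_0,\dots,\nu_m\ge0$. The set of these vectors has Gaussian width at most $\sqrt{\alpha_nn+1/2}$. Gordon's escape theorem [13] shows that, with overwhelming probability, $|b(\nu)|\ge(1-\sqrt\alpha)/2$ on this set. With the norm bound in Lemma 4.1, this forces $|x|\ge r_0$ for a constant $r_0>0$.

*Points with $r_0\le|x|<1$.* Here the active gradients are almost surely independent, so there are $j\le n$ of them. Apply the Kac–Rice formula to $(\nabla L(x),(g_k(x))_{k\in S})$. Put

$$a=|x|^2,\qquad v_0=\gamma^2+\tau^2a+s^2a^2/2,\qquad v_1=\tau^2+s^2a .$$

Values have variance $v_0/n$, and derivatives orthogonal to $x$ have variance $v_1/n$. Given the value, the radial derivative has variance between $c/n$ and $C/n$. The density at zero is therefore at most

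$$C(n/2\pi)^{(n+j)/2}\Lambda_0^{-n/2}v_1^{-n/2}v_0^{-j/2}.$$

The absolute Jacobian is at most $\det(G^TG)(\sqrt{\Lambda_0}\,\|A(\nu)\|)^{n-j}$, where $G$ now holds the full gradients. We bound its conditional expectation on the second-order necessary condition by Hölder's inequality with exponents $2,4,4$.

- The matrix $G$ has $n-1$ independent rows with covariance $v_1(I-\nu'\nu'^T)/n$. Its remaining row is independent of these and has covariance at most $C$ times theirs. The function $\det(G^TG)$ is a nonnegative convex quadratic in that row. Comparison with a Wishart determinant, which is a product of independent $\chi^2$ variables, bounds its $L^2$ norm by $n^{O(1)}v_1^jn!/((n-j)!\,n^j\Lambda_0)$.
- Conditioning on linear forms being zero does not increase the moments of $\|A(\nu)\|$. By (F1), the $L^4$ norm of $\|A(\nu)\|^{n-j}$ is at most $C^{n-j}$.
- The Hessian must be positive semidefinite on the vectors orthogonal to $x$ and to the active gradients. This has probability at most $\pi_j=P(W_{n-1-j}\succeq0)$, where $\pi_j=1$ for $j\ge n-1$.

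Integrating as in Theorem 4.1, the expected number of these minimizers with $j$ active constraints is at most $P(J=j)$ times

$$n^{O(1)}|B^n||B^j|\Big(\frac n{2\pi}\Big)^{(n+j)/2}\frac{n!\,C^{n-j}}{(n-j)!\,n^j}\ \pi_j^{1/4}\max_{r_0^2\le a\le1}\frac{a^{n/2}v_1^{j-n/2}}{v_0^{j/2}} .$$

For $j\le(1-\delta)n$, this is at most $e^{O(n)-cn^2}$ by (F2). For $j>(1-\delta)n$, Stirling's formula bounds it by $e^{n\varepsilon(\delta)}\max_a(av_1/v_0)^{n/2}$, where $\varepsilon(\delta)\to0$ as $\delta\to0$. Moreover,

$$av_1/v_0\le(1-s^2/2)^{-1}\le e^{s^2}.$$

By (20), the total is exponentially small for small $\delta$. □

COROLLARY 4.1. *Let all the $g_k$ be random quadratics, with any $\gamma\ge0$. If $\alpha_n$ has a finite limit greater than $(1-s)^2$, then with overwhelming probability (1) is not hidden convex.*

*Proof.* Hidden convexity does not depend on the constants, so take $\gamma=0$. The origin is then feasible. If (1) is hidden convex, the minimax theorem on $Y$ shows that its value is $\sup_\lambda\min_BL$, where $\lambda_k\ge0$ for $k\le m$. By (10), each $\min_BL$ is at most the value of the relaxation. So (1) is dual hidden convex, and Theorem 4.2(ii) applies. □

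EXAMPLE 4.1. Let $g_k(x)=(x^T,1)G_k(x^T,1)^T$, where the $G_k$ are independent matrices of order $n+1$ from the Gaussian orthogonal ensemble. Up to scaling, this is (2) with $s=\tau=1/\sqrt2$ and $\gamma=1/2$.

With inequality constraints only, the threshold of Theorem 4.2 is

$$m=(3-2\sqrt2)\,n\approx0.172\,n .$$

For the same objective with two-sided linear constraints, the threshold of Theorem 3.1 is $r=n/18$.

## 5. Epilogue

For Gaussian quadratic programs on the ball, the proportion of hidden convex problems is governed by the ratio of constraints to variables. When the ratio is small, all but an exponentially small fraction can be made convex by a change of variables, although every random function involved is indefinite. When the ratio is a large constant, only an exponentially small fraction can. In the linear case $s=\gamma=p=0$, the formula of Theorem 4.1 reduces to $P(J<n)$, which is Wendel's probability [23] that $m+1$ random vectors lie in a half-space. Curvature multiplies the classical threshold $m=2n$ by $(1-s)^2$.

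Several questions remain. With quadratic constraints, Theorem 3.2 and Corollary 4.1 place the loss of a convexifying homeomorphism between two positive multiples of $n$, but they do not give the constant. Theorem 4.3 does not say where nonglobal local minimizers first appear. Finally, the proofs use rotation invariance, so they do not cover a box or non-Gaussian coefficients.
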